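# Mixing Determinantal Random Point Fields on $\mathbb Z$ with Arbitrarily Slow Growth of the Number Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Hermitian translation invariant kernel in dimension one, the variance of the number of particles in an interval of length $L$ cannot grow more slowly than $\pi^{-2}\log L$, the rate of the sine kernel. We show that on $\mathbb Z$ no diverging lower bound holds for translation invariant determinantal fields in general. We construct explicit fields of density $1/2$ whose variance is asymptotic to $c\log L$ for any given $0<c<\pi^{-2}$, and others whose variance tends to infinity as slowly as desired. They are mixing of every multiplicity, have absolutely continuous spectrum and obey the Central Limit Theorem. They admit neither a Hermitian nor a translation invariant kernel. In the last section we extend the bound $\pi^{-2}\log L$ to nontrivial fields with square integrable translation invariant kernels, on $\mathbb Z$ and, for bounded continuous kernels, on $\mathbb R$. For such kernels a sublinear variance forces Hermitian symmetry.

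## 1 Definitions and Main Results

Let $E=\mathbb Z$ or $\mathbb R$. A random point field in $E$ is *determinantal* with kernel $K$ if its correlation functions are
$$\rho_n(x_1,\dots,x_n)=\det\big(K(x_i,x_j)\big)_{1\le i,j\le n}.\tag{1.1}$$
We use the terminology of Soshnikov [So] and do not require $K$ to be Hermitian. Transposition of $K$ and conjugation by a nonvanishing function both preserve (1.1), so a symmetry of the field need not be a symmetry of its kernel.

**Definition 1.** A *field* is translation invariant if its distribution is preserved by all shifts $T^t$, $t\in E$. A *kernel* is translation invariant if $K(x,y)=k(x-y)$.

We denote by $\#_L$ the number of particles in $(0,L]$, with $L$ an integer if $E=\mathbb Z$. For the sine kernel, $\operatorname{Var}\#_L\sim\pi^{-2}\log L$. Soshnikov [So, §3] singled out this rate as the slowest available to Hermitian translation invariant kernels. He also proved that the fields with such kernels are mixing of every multiplicity, have absolutely continuous spectrum, and satisfy the Central Limit Theorem when the variance diverges ([So], Theorems 7 and 8, the latter going back to [CL]). Our main result is that a determinantal field can have all these properties and fluctuate far less than the sine field.

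**Theorem 1.** *Let $V$ be a nondecreasing $C^1$ function on $[1,\infty)$ such that $V(L)\to\infty$ and $LV'(L)\to c\in[0,\pi^{-2})$. There is a translation invariant determinantal random point field on $\mathbb Z$, of density $1/2$, with*
$$\operatorname{Var}\#_L\sim V(L),\qquad L\to\infty.$$
*It is mixing of every multiplicity, its spectrum is absolutely continuous, and $(\#_L-L/2)/\sqrt{V(L)}$ converges in distribution to $N(0,1)$.*

One may take, for instance, $V(L)=\log\log(L+2)$. Any function tending to infinity eventually exceeds some admissible $V$.

**Remark 1.** The condition $V\to\infty$ cannot be removed. If a translation invariant field on $\mathbb Z$ has density $\rho\in(0,1)$ and bounded variance, then $\#_1-\rho=f\circ T-f$ for some $f\in L^2$. Thus $e^{2\pi if}$ is an eigenfunction with eigenvalue $e^{-2\pi i\rho}\neq1$, and the field is not mixing (see [AGL]).

**Remark 2.** The closest earlier examples are those of Johansson [Jo], who constructed determinantal fields on $\mathbb R$ with bounded variance. They are not translation invariant, and he notes that averaging them over shifts destroys the determinantal form. The randomly shifted lattice $2\mathbb Z$ is determinantal and has bounded variance, but it is not mixing. We know of no earlier mixing, translation invariant determinantal field in dimension one whose variance grows more slowly than that of the sine field.

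The fields of Theorem 1 belong to an explicit family.

**Definition 2.** A *profile* is an even measurable function $\gamma:\mathbb R\to[0,1]$ with $\int(1-\gamma)=\infty$. Given a profile, we define
$$h(0)=0,\qquad h'(u)=\frac12\int_{\mathbb R}\frac{\gamma(v)\,dv}{\cosh^2(u-v)},\tag{1.2}$$
$$r(n)=\frac1\pi\int_0^\pi e^{h(\log\cot(\varphi/2))}\sin(n\varphi)\,d\varphi,\qquad n\in\mathbb Z,\tag{1.3}$$
$$K(x,y)=\tfrac12\delta_{xy}+\tfrac12(-1)^x\,r(y-x),\qquad x,y\in\mathbb Z.\tag{1.4}$$

Since $|h(u)|\le|u|$, the exponential in (1.3) is at most $2/\sin\varphi$, and the integral converges. For constant $\gamma$ the exponential equals $\cot^\gamma(\varphi/2)$. The profile $\gamma=0$ gives the discrete sine field. The excluded value $\gamma=1$ corresponds to the shifted lattice. In general, $\gamma(v)$ interpolates between these two at distances of order $e^{|v|}$.

**Theorem 2.** *For every profile, the kernel (1.4) defines a translation invariant determinantal random point field on $\mathbb Z$ of density $1/2$. It has the following properties.*

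*a) $\#_L$ is distributed as a sum of $L$ independent Bernoulli variables.*

*b) The field is mixing of every multiplicity and has absolutely continuous spectrum.*

*c) Unless $\gamma=0$ a.e., it admits no Hermitian kernel and no translation invariant kernel.*

*d) If $\gamma\in(0,1)$ is constant, then*
$$\operatorname{Var}\#_L=\frac{\gamma}{2\pi}\cot\frac{\pi\gamma}2\,\log L+O(1).\tag{1.5}$$

*e) If $\gamma(v)\to1$ as $v\to\infty$, then*
$$\operatorname{Var}\#_L\sim\frac14\int_0^{\log L}(1-\gamma(v))\,dv.\tag{1.6}$$

**Proof of Theorem 1.** As $\gamma$ runs over $(0,1)$, the coefficient in (1.5) takes every value in $(0,\pi^{-2})$. This settles the case $c>0$, where $V(L)\sim c\log L$. If $c=0$, apply (1.6) with $1-\gamma(v)=\min\{1,4e^{|v|}V'(e^{|v|})\}$. The ergodic properties are given by b). Asymptotic normality follows from a) and Lindeberg's theorem, as in [HKPV]. $\square$

In [So, §3] translation invariance of a field is identified with that of its kernel. By part c), the two notions differ already in dimension one. The next theorem shows that this difference matters for the variance.

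**Theorem 3.** *Let a determinantal field in $E=\mathbb Z$ or $\mathbb R$ have the kernel $k(x-y)$, where $k\in L^2(E)$ is complex valued and $k(0)>0$. Assume that $k(0)<1$ if $E=\mathbb Z$, and that $k$ is bounded and continuous if $E=\mathbb R$. Then either $\operatorname{Var}\#_L\sim\sigma^2L$ with $\sigma^2>0$, or the Fourier transform of $k$ is the indicator of a set, so that the kernel is a Hermitian projector. In both cases*
$$\liminf_{L\to\infty}\frac{\operatorname{Var}\#_L}{\log L}\ge\frac1{\pi^2}.\tag{1.7}$$

**Remark 3.** On $\mathbb Z$, neither of the two main assumptions of Theorem 3 can be dropped. For constant $0<\gamma<1/2$ the sequence $r$ is square summable (see (3.4)), yet (1.7) fails. The shifted lattice has the translation invariant kernel $\frac12-\chi\{y-x\in\{2,4,\dots\}\}$, which is not square summable. We do not know whether Theorem 1 has an analogue on $\mathbb R$, or at other densities.

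**Remark 4.** Our construction uses biorthogonal ensembles [Bo], the preservation of total positivity by bidiagonal matrices [GK], and Schur's algorithm [Sc]. Karp [Ka] showed that the trigonometric subspace is the only totally nonnegative subspace of given dimension fixed by the cyclic shift. Subspaces fixed by powers of the shift were studied by Fraser [Fr]. We pair a subspace fixed by the square of the shift with its translate. The idea of perturbing a free fermion model equally on all scales is familiar from the Ising model of Hilhorst and van Leeuwen [HL].

The fields are constructed in §2, where we also prove part a) of Theorem 2. Parts b) and c) are proved in §3, and parts d) and e) in §4. Theorem 3 is proved in §5, independently of the other sections.

## 2 Construction of the Fields

### 2.1 Finite ensembles

For $-1<\alpha<1$ and a holomorphic function $G$ in the unit disc with $|G|\le1$, put
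$$(\mathcal S_\alpha G)(z)=\frac{\alpha+zG(z)}{1+\alpha zG(z)}.$$
Let $\mathcal G$ be the set of functions obtained from $0$ by finitely many such steps. Clearly $-\mathcal G=\mathcal G$. We use the following consequence of Schur's algorithm [Sc]: every holomorphic $G$ in the disc with $|G|\le 1$ that is real on $(-1,1)$ is a pointwise limit of elements of $\mathcal G$. Indeed, the algorithm writes $(1-\epsilon)G=\mathcal S_{\alpha_1}\cdots\mathcal S_{\alpha_j}G_j$ with real $\alpha_i\in(-1,1)$. Replacing $G_j$ by $0$ changes the value at $z$ by at most $2|z|^j$.

Fix $m\ge1$. For $k=1,\dots,m$ let
$$\theta_k=\frac{\pi(2k-m-1)}{2m},\qquad \zeta_k=\tan\frac{\theta_k}2,\qquad F_k=\zeta_kG(\zeta_k^2),$$
$$f_k^G(x)=e^{i\theta_kx}\big(1-i(-1)^xF_k\big),\qquad x\in\mathbb Z.\tag{2.1}$$
Note that $|\theta_k|<\pi/2$ and $|F_k|<1$.

**Lemma 1.** *If $G\in\mathcal G$, then for all integers $x_1<\dots<x_m<x_1+2m$,*
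$$i^{-m(m-1)/2}\det\big(f^G_k(x_j)\big)_{1\le j,k\le m}>0.\tag{2.2}$$

**Proof.** Call a family $f_1,\dots,f_m$ *positive* if it satisfies (2.2) and $f_k(x+2m)=(-1)^{m-1}f_k(x)$. For $G=0$, Vandermonde's formula gives the value $\prod_{j<l}2\sin\frac{\pi(x_l-x_j)}{2m}$ for the left side of (2.2). So the family $f^0_k$ is positive.

Positivity is preserved when all $f_k$ are multiplied by $1-\alpha(-1)^x$, $|\alpha|<1$. It is also preserved by $f(x)\mapsto f(x)+f(x+1)$. To see this, expand the new determinant by rows into determinants at the points $x_j+\epsilon_j$, $\epsilon_j\in\{0,1\}$. Each of these tuples either satisfies the strict inequalities of the lemma or gives two proportional rows, and the term $\epsilon=0$ is of the first kind. The same argument applies to $f(x)\mapsto f(x)+f(x-1)$.

We apply these three operations in turn, omitting the index $k$. Put $G=G(\zeta^2)$ and $\widetilde G=(\mathcal S_\alpha G)(\zeta^2)$. Then
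$$f^G(x)+f^G(x+1)=2\cos\tfrac\theta2\;e^{i\theta(x+1/2)}\big(1-(-1)^x\zeta^2G\big).$$
Multiplication by $1-\alpha(-1)^x$ turns this into a positive multiple of
$$g(x)=e^{i\theta(x+1/2)}\big(1-(-1)^x\widetilde G\big).$$
Finally,
$$g(x)+g(x-1)=2\cos\tfrac\theta2\;e^{i\theta x}\big(1-i(-1)^x\zeta\widetilde G\big).$$
Hence positivity passes from $G$ to $\mathcal S_\alpha G$. $\square$

Let $\Phi,\Psi$ be the $2m\times m$ matrices
$$\Phi_{xk}=f^G_k(x),\qquad\Psi_{xk}=\frac{f^{-G}_k(x)}{2m(1-F_k^2)},\qquad1\le x\le2m.$$
The differences $\theta_k-\theta_l$ are multiples of $\pi/m$ of modulus less than $\pi$. Therefore $\Psi^*\Phi=\mathrm{Id}$. The matrix $K_m=\Phi\Psi^*$ has the entries
$$K_m(x,y)=\frac1{2m}\sum_{k=1}^me^{i\theta_k(x-y)}\,\frac{(1-i(-1)^xF_k)(1-i(-1)^yF_k)}{1-F_k^2}.\tag{2.3}$$

**Lemma 2.** *Let $G\in\mathcal G$. Then $K_m$ defines a determinantal field on $\{1,\dots,2m\}$. For $L\le m$, the restriction of $K_m$ to $\{1,\dots,L\}$ has all its eigenvalues in $[0,1]$.*

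**Proof.** For $m$-element sets $S,S'$ of rows, put $p(S,S')=\det\Phi_S\,\overline{\det\Psi_{S'}}$. Lemma 1, applied to $G$ and $-G$, gives $p(S,S')>0$. By the Cauchy–Binet formula, for every $2m\times2m$ matrix $Z$,
$$\det\big(\mathrm{Id}+(Z-\mathrm{Id})K_m\big)=\det(\Psi^*Z\Phi)=\sum_{S,S'}p(S,S')\det Z_{S',S}.\tag{2.4}$$
Taking $Z$ diagonal shows that $p(S,S)$ is a probability distribution on the sets $S$, and that it is determinantal with kernel $K_m$.

Let $N$ be the restriction of $K_m$ to $\{1,\dots,L\}$, and take $Z=Z'\oplus\mathrm{Id}$ with $Z'$ of size $L$. The right side of (2.4) becomes a combination of the minors of $Z'$ with nonnegative coefficients. The constant term $\det(\mathrm{Id}-N)$ is positive because $L\le m$. With $H=N(\mathrm{Id}-N)^{-1}$, the left side equals
$$\det(\mathrm{Id}-N)\sum_{|A|=|B|}\det Z'_{B,A}\det H_{A,B}.$$
The minors of $Z'$ are linearly independent polynomials, so all minors of $H$ are nonnegative. A matrix with this property has real nonnegative eigenvalues [GK]. Hence the eigenvalues of $N$ lie in $[0,1)$. $\square$

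### 2.2 Passage to the limit

Formula (1.2) defines an odd holomorphic function in the strip $|\operatorname{Im}u|<\pi/2$, with $0\le h'\le1$ on the real axis. The function $\operatorname{Im}\tanh(u-v)$ has the sign of $\operatorname{Im}u$, and its integral over $v\in\mathbb R$ is $2\operatorname{Im}u$. Since $\operatorname{Im}h(u)=\frac12\int\gamma(v)\operatorname{Im}\tanh(u-v)\,dv$, we get
$$|\operatorname{Im}h(u)|\le|\operatorname{Im}u|.\tag{2.5}$$
The map $u\mapsto\zeta=\tanh(u/2)$ takes the strip conformally onto the unit disc. By (2.5) and the Schwarz lemma,
$$\tanh\frac{h(u)}2=\zeta\,G(\zeta^2),$$
where $G$ is holomorphic in the disc, real on $(-1,1)$, and $|G|\le1$.

The conclusions of Lemma 2 survive entrywise limits of kernels. For the first conclusion, note that probabilities of cylinder sets are polynomials in the entries. So Lemma 2 holds for this $G$ too.

For $|\theta|<\pi/2$ define $u=u(\theta)$ by $\tanh(u/2)=\tan(\theta/2)$, and write $h_k=h(u(\theta_k))$. Put $n=x-y$. Using the symmetry $\theta_k\mapsto-\theta_k$, we rewrite (2.3) as
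$$K_m(x,y)=\begin{cases}\dfrac1{2m}\sum_k\cos(n\theta_k)\cosh h_k,&n\text{ odd},\\[2mm]\dfrac12\delta_{xy}+\dfrac{(-1)^x}{2m}\sum_k\sin(n\theta_k)\sinh h_k,&n\text{ even}.\end{cases}$$
We have $\cosh h(u)\le\cosh u=1/\cos\theta$. Also $|\cos n\theta|\le|n|\cos\theta$ for odd $n$, and $|\sin n\theta|\le|n|\cos\theta$ for even $n$. Thus these are Riemann sums of bounded continuous functions, and $\frac1{2m}\sum_k$ converges to $\frac1{2\pi}\int_{-\pi/2}^{\pi/2}d\theta$.

Substitute $\theta=\pi/2-\varphi$, so that $e^u=\cot(\varphi/2)$. The reflection $\varphi\mapsto\pi-\varphi$ shows that only $\cosh h$ contributes to (1.3) for odd $n$, and only $\sinh h$ for even $n$. The limit of $K_m(x,y)$ is therefore $\frac12\sin\frac{\pi n}2\,r(n)$ for odd $n$, and $\frac12\delta_{xy}-\frac12(-1)^x\cos\frac{\pi n}2\,r(n)$ for even $n$. In both cases
$$\lim_{m\to\infty}K_m(x,y)=\epsilon(x)K(x,y)\epsilon(y),\qquad\epsilon(x)=(-1)^{\lfloor x/2\rfloor}.$$
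So $K$ defines a determinantal field on the positive integers. Because $r$ is odd,
$$K(x+1,y+1)=(-1)^{x+y}K(y,x).\tag{2.6}$$
Hence all principal minors of $K$ are shift invariant, and the field extends to a translation invariant field on $\mathbb Z$. Its density is $K(x,x)=1/2$.

The eigenvalues $\kappa_1,\dots,\kappa_L$ of $K$ restricted to $\{1,\dots,L\}$ lie in $[0,1]$, and $\mathbb Ez^{\#_L}=\prod_j(1+(z-1)\kappa_j)$. This proves the existence statement of Theorem 2 and part a). $\square$

## 3 Ergodic Properties of the Fields

We first represent $r$ as a moment sequence. By (2.5), the function $W(\tau)=e^{h(\log\tau)}$ is holomorphic with positive real part for $\operatorname{Re}\tau>0$. It is positive and nondecreasing on the positive axis, and
$$W(\tau)W(1/\tau)=1.\tag{3.1}$$
The kernel in (1.2) has mass one and a finite first moment, so
$$U-h(U)=\int_0^U(1-\gamma(v))\,dv+O(1),\qquad U\to\infty.\tag{3.2}$$

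**Lemma 3.** *There is a positive measure $\nu$ on $(0,\infty)$ such that*
$$W(\tau)=\int\frac{\tau\,d\nu(y)}{\tau^2+y^2},\qquad r(n)=\int_{(-1,1)}q^{n-1}d\mu(q)\quad(n\ge1).\tag{3.3}$$
*Here $\mu$ is the image of the finite measure $(1+y)^{-2}d\nu(y)$ under $q=(y-1)/(y+1)$.*

**Proof.** Since $W(\bar\tau)=\overline{W(\tau)}$, the Herglotz representation in the half-plane reads
$$W(\tau)=a\tau+\int_{[0,\infty)}\frac{\tau\,d\nu(y)}{\tau^2+y^2}.$$
By (3.2), $a=\lim_{\tau\to\infty}W(\tau)/\tau=0$. Also $\nu(\{0\})=\lim_{\tau\to0}\tau W(\tau)=0$. The measure $\mu$ is finite because $W(1)=1$. For $\tau=\cot(\varphi/2)$,
$$\frac{\tau(1+y)^2}{\tau^2+y^2}=\frac{2\sin\varphi}{1-2q\cos\varphi+q^2}=2\sum_{j\ge1}q^{j-1}\sin j\varphi.$$
Insert this in (1.3). Fubini's theorem applies since $|\sin n\varphi|\le n\sin\varphi$. $\square$

For constant $\gamma$ we have $W(\tau)=\tau^\gamma$ and
$$d\nu=\frac2\pi\cos\frac{\pi\gamma}2\;y^\gamma dy,\qquad d\mu=\frac1\pi\cos\frac{\pi\gamma}2\Big(\frac{1+q}{1-q}\Big)^\gamma dq.\tag{3.4}$$
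In particular $r(n)=O(n^{\gamma-1})$.

Let $\xi_x$ be the indicator of a particle at $x$, and let $\xi_A=\prod_{x\in A}\xi_x$ for finite $A$. From (1.4),
$$\operatorname{Cov}(\xi_0,\xi_n)=\tfrac14(-1)^nr(n)^2,\qquad n\ge1.\tag{3.5}$$

**Proof of Theorem 2 b).** We follow the scheme of [So, Theorem 7]. By (3.3), $r(n)\to0$. So the determinant $\mathbb E\prod_j\xi_{A_j+t_j}$ factorizes asymptotically when the distances between the $t_j$ tend to infinity. The $\xi_A$ span a dense subspace of every $L^p$, $p<\infty$, and mixing of every multiplicity follows.

Let $c(n)=\operatorname{Cov}(\xi_A,\xi_{A+n})$ and $n_0=\operatorname{diam}A+1$. For $n\ge n_0$, expansion of the determinant expresses $c(n)$ as a linear combination of nonempty products of sequences $(\pm1)^nr(n+a)$, $|a|<n_0$. By (3.3),
$$c(n)=\int_{(-1,1)}q^{|n|-n_0}d\varsigma(q),\qquad|n|\ge n_0,$$
for some finite signed measure $\varsigma$.

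The sequence $q^{|n|-n_0}\chi\{|n|\ge n_0\}$ is the Fourier transform of a function whose $L^1$ norm is bounded uniformly in $q\in(-1,1)$. For $|q|\le1/2$ this is clear. For $|q|>1/2$ the function is $q^{-n_0}$ times the Poisson kernel, minus a uniformly bounded trigonometric polynomial. Integrating in $q$, we see that the spectral measure of $\xi_A-\mathbb E\xi_A$ is absolutely continuous. The vectors with this property form a closed subspace, which is therefore the whole orthogonal complement of the constants. $\square$

**Proof of Theorem 2 c).** Write $r_n=r(n)$. By (3.3), $r_1,r_3>0$. Moreover $r_1r_3>r_2^2$: otherwise $\nu$ would be a point mass and $W$ would not be monotone. If $\gamma$ is not a.e. zero, then $h(u)>0$ for $u>0$, and (1.3) gives $r_2>0$. Thus $\operatorname{Cov}(\xi_0,\xi_2)>0$, which is impossible for a Hermitian kernel.

The moments of the variables $2\xi_x-1$ are the principal minors of $2K-\mathrm{Id}$. By (1.4), the moments of odd order vanish, and the moment of four consecutive sites equals
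$$(r_1^2-r_2^2+r_1r_3)^2.\tag{3.6}$$
Suppose that $k(x-y)$ is another kernel of the field, and put $\beta_n=2k(n)$ for $n\ne0$. By (3.5), $-\beta_n\beta_{-n}=(-1)^nr_n^2$. After conjugation by an exponential we may assume $\beta_{-1}=-\beta_1$. The vanishing of the moments of $\{0,1,2\}$ and $\{0,1,3\}$ then gives $\beta_{-2}=-\beta_2$ and $\beta_{-3}=-\beta_3$. Hence $\beta_n^2=(-1)^nr_n^2$ for $n\le3$, and the moment of four consecutive sites is
$$(\beta_1^2-\beta_2^2+\beta_1\beta_3)^2=(r_1^2+r_2^2\pm r_1r_3)^2.$$
Since $0<r_2^2<r_1r_3$, this exceeds (3.6) for the upper sign and is smaller than (3.6) for the lower sign, a contradiction. $\square$

## 4 Growth of the Variance

We first show that the linear term of the variance vanishes. Introduce the symmetric measure
$$d\Pi(y,y')=\frac{d\nu(y)\,d\nu(y')}{(1+yy')^2}.$$
Let $q,q'$ correspond to $y,y'$ as in Lemma 3, and put $s=-qq'$.

**Lemma 4.** *For all $L\ge1$,*
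$$\operatorname{Var}\#_L=\frac18\iint(1-s^L)\,d\Pi.\tag{4.1}$$

**Proof.** By (3.5) and (3.3),
$$\operatorname{Var}\#_L=\frac L4-\frac12\iint\sum_{n=1}^L(L-n)s^{n-1}d\mu\,d\mu=\frac L4-\frac12\iint\Big(\frac L{1-s}-\frac{1-s^L}{(1-s)^2}\Big)d\mu\,d\mu.$$
We have $1-s=2(1+yy')/((1+y)(1+y'))$. So it suffices to prove that
$$\iint\frac{d\nu(y)\,d\nu(y')}{(1+y)(1+y')(1+yy')}=1.\tag{4.2}$$
Identity (3.1) says that
$$\iint\frac{\tau^2\,d\nu(y)\,d\nu(y')}{(\tau^2+y^2)(1+\tau^2y'^2)}=1.$$
Integrate it against the probability measure $\frac2\pi(1+\tau^2)^{-1}d\tau$ on $(0,\infty)$. The elementary integral
$$\frac2\pi\int_0^\infty\frac{\tau^2\,d\tau}{(1+\tau^2)(\tau^2+y^2)(1+\tau^2y'^2)}=\frac1{(1+y)(1+y')(1+yy')}$$
gives (4.2). $\square$

Each marginal of $\Pi$ equals $b\,d\eta$, where
$$d\eta(y)=\frac{d\nu(y)}{yW(y)},\qquad b(y)=yW(y)\int\frac{d\nu(y')}{(1+yy')^2}.$$
By (3.1) and (3.3),
$$yW(y)\int\frac{d\nu(y')}{1+y^2y'^2}=1,\tag{4.3}$$
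so $b\le1$. Differentiating (3.3) and writing $t=\tau/y$, we obtain
$$1-h'(\log\tau)=1-\frac{\tau W'(\tau)}{W(\tau)}=\int R(\tau,y)\,d\eta(y),\qquad R(\tau,y)=\frac{2t^3}{(1+t^2)^2}\frac{W(y)}{W(\tau)}.\tag{4.4}$$
Because $0\le h'\le1$, the ratio $W(\tau)/W(y)$ lies between $1$ and $t$. Hence $R\le2\min(t,1/t)$ for all $t$, and $R\ge8/25$ for $1\le t\le2$. It follows that
$$\eta([\tau/2,\tau])\le4\big(1-h'(\log\tau)\big)\le4.\tag{4.5}$$

**Lemma 5.** *For every profile,*
$$\operatorname{Var}\#_L=\frac14\int_{(1/L,1]}b\,d\eta+O(1).\tag{4.6}$$

**Proof.** From (3.3) we have $\nu((0,\tau])\le2\tau W(\tau)$ and $\int_{y>1}y^{-2}d\nu\le2$. So each of the quadrants $(0,1]^2$ and $(1,\infty)^2$ has $\Pi$-measure at most $4$. By symmetry, (4.1) equals $\frac14\int_{y\le1<y'}(1-s^L)\,d\Pi+O(1)$.

On the region $y\le1<y'$ put $a=\max(y,1/y')$. There $\max(0,1-4a)\le s\le e^{-a}$. Therefore $1-s^L$ differs from the indicator of $\{a>1/L\}$ by at most $4La$ when $a\le1/L$, and by at most $e^{-La}$ when $a>1/L$. By (4.5), each set $\{\tau/2\le a\le\tau\}$ has $\Pi$-measure at most $8$. Summing over dyadic ranges of $a$, we get
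$$\operatorname{Var}\#_L=\tfrac14\Pi\{y\le1<y',\ a>1/L\}+O(1).$$
This set differs from $\{1/L<y\le1\}$ only inside $(0,1]^2$ and inside $(0,1/L]\times(0,L]$. The measure of the latter rectangle is at most
$$\nu((0,1/L])\,\nu((0,L])\le4W(1/L)W(L)=4.\qquad\square$$

**Proof of Theorem 2 d).** We use (3.4) and
$$\int_0^\infty\frac{y'^\gamma\,dy'}{(1+yy')^2}=\frac{\pi\gamma}{\sin\pi\gamma}\,y^{-1-\gamma}.$$
They give $b\,d\eta=\frac{2\gamma}\pi\cot\frac{\pi\gamma}2\,\frac{dy}y$. Now (1.5) follows from (4.6). $\square$

**Proof of Theorem 2 e).** In this case $h'(u)\to1$ as $u\to\pm\infty$. By (4.5), $\eta([\tau/2,\tau])\to0$ as $\tau\to\infty$. Using (4.3) and writing $t=yy'$, we find
$$0\le1-b(y)=\int\frac{2t^2}{(1+t^2)(1+t)^2}\frac{W(y')}{W(1/y)}\,d\eta(y')\le\int2\min(t,1/t)\,d\eta(y').$$
Summation over dyadic ranges of $t$ shows that $b(y)\to1$ as $y\to0$.

Next, integrate (4.4) against $d\tau/\tau$ over $[1/L,1]$. The left side gives $\log L-h(\log L)$, since $h'$ is even. On the right we use the bound $R\le2\min(t,1/t)$ and (4.5) to estimate the contributions near the two endpoints. Together with (3.2), this yields
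$$\int_0^{\log L}(1-\gamma)=\int_{(1/L,1]}\widetilde b\,d\eta+O(1),\qquad\widetilde b(y)=\int_0^\infty R(\tau,y)\frac{d\tau}\tau\le4.\tag{4.7}$$
For fixed $t$, $W(y)/W(ty)\to1/t$ as $y\to0$. By dominated convergence,
$$\widetilde b(y)\to\int_0^\infty\frac{2t\,dt}{(1+t^2)^2}=1.$$
The left side of (4.7) tends to infinity, and therefore so does $\eta((1/L,1])$. The integrals of $b$ and of $\widetilde b$ over $(1/L,1]$ are both asymptotic to $\eta((1/L,1])$. Comparing (4.6) with (4.7), we obtain (1.6). This completes the proof of Theorem 2. $\square$

## 5 Translation Invariant Kernels without Hermitian Symmetry

Let $K(x,y)=k(x-y)$ be as in Theorem 3, and let $\rho=k(0)$. Integrals over $\mathbb Z$ are understood as sums. Put $M=k-k*k$. Since $k(x)k(-x)$ is integrable,
$$\frac{\operatorname{Var}\#_L}L\longrightarrow k(0)-\int k(x)k(-x)\,dx=M(0).$$
If $M(0)>0$, we are in the first case of the theorem. From now on we assume $M(0)=0$, and we prove that $M$ vanishes identically.

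For a rational function $p$ of finitely many entries of $K$, let $Dp$ be its derivative at $K$ in the direction $M(x-y)$. We write $K_A$ for the restriction of $K$ to a finite set $A$.

**Lemma 6.** *$D\det K_A=0$ for every finite $A\subset E$.*

**Proof.** Let $f=\sum\phi(x_1,\dots,x_n)$, where the sum is over distinct particles and $\phi$ is real, continuous and compactly supported. For large $|t|$, each term in the determinantal expansion of $\operatorname{Cov}(f,f\circ T^t)$ contains a factor $k(t+a)k(-t+a')$ with bounded $a,a'$. So this covariance is integrable in $t$, and $f_L=\int_0^Lf\circ T^t\,dt$ has variance $O(L)$. As $\operatorname{Var}\#_L=o(L)$, the Cauchy–Schwarz inequality gives
$$0=\lim_{L\to\infty}\frac{\operatorname{Cov}(\#_L,f_L)}L=\int\phi(\mathbf x)\Big[n\rho_n(\mathbf x)+\int\big(\rho_{n+1}(\mathbf x,z)-\rho\,\rho_n(\mathbf x)\big)dz\Big]d\mathbf x.$$
Let $A=\{x_1,\dots,x_n\}$, and let $C$ be the adjugate of $K_A$. Then $n\rho_n=\operatorname{Tr}(CK_A)$ and
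$$\rho_{n+1}(\mathbf x,z)-\rho\,\rho_n(\mathbf x)=-\sum_{x,y\in A}K(z,x)C_{xy}K(y,z).$$
Thus the bracket equals $\sum_{x,y}C_{xy}M(y-x)=D\det K_A$. It is continuous, so it vanishes. $\square$

We need to pass from minors to the individual products
$$w=K(x_1,x_2)K(x_2,x_3)\cdots K(x_j,x_1)$$
over distinct points, which we call *cycles*. We use a result of Lin and Sturmfels [LS, Proposition 7]: every cycle of a matrix of indeterminates is a root of a monic polynomial whose coefficients are polynomials in the principal minors. That root may be multiple at $K$, so we first deform $K$.

**Lemma 7.** *$Dw=0$ for every cycle $w$.*

**Proof.** Let $A=\{x_1,\dots,x_j\}$. For a finite set $\Lambda\supset A$ and a complex diagonal matrix $g$ on $\Lambda$, define
$$K^g(x,y)=K(x,y)-\sum_{a,a'\in\Lambda}K(x,a)\big[g(\mathrm{Id}+K_\Lambda g)^{-1}\big]_{aa'}K(a',y),\qquad x,y\in E.$$
This is rational in $g$, and it does not change when $g$ is extended by zeros. We have
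$$\frac{\partial K^g(x,y)}{\partial g_z}=-K^g(x,z)K^g(z,y).\tag{5.1}$$
A variation $\delta K_\Lambda$ changes $K^g_\Lambda$, to first order, by $(\mathrm{Id}+K_\Lambda g)^{-1}\delta K_\Lambda(\mathrm{Id}+gK_\Lambda)^{-1}$. Therefore, for $x,y\in A$,
$$DK^g(x,y)=K^g(x,y)-\sum_{z\in\Lambda}g_zK^g(x,z)K^g(z,y)-\int K^g(x,z)K^g(z,y)\,dz.\tag{5.2}$$

Let $Y_\Lambda$ be the Zariski closure of the set of matrices $tK^g_A$, where $t\in\mathbb C$ and $g$ is supported in $\Lambda$. These varieties are irreducible and increase with $\Lambda$. Fix $\Lambda$ for which the dimension is maximal. Then $Y=Y_\Lambda$ does not change when $\Lambda$ is enlarged.

Consider the polynomials $Q$ in $w$ and the principal minors that vanish on $Y$, and whose leading coefficient in $w$ does not vanish identically on $Y$. Such polynomials exist by [LS]. Choose one of least degree in $w$. Then $\partial Q/\partial w$ does not vanish identically on $Y$.

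Regard $Q$ as a function on matrices. Its differential at $tK^g_A$ annihilates $K^g_A$, as we see by varying $t$. It also annihilates the matrix (5.1) for every $z\in E$, since $z$ may be adjoined to $\Lambda$. By (5.2), $D[Q(tK_A^g)]=0$.

On the other hand, for diagonal $g'$,
$$\det(\mathrm{Id}+g'K^g_\Lambda)=\frac{\det(\mathrm{Id}+(g+g')K_\Lambda)}{\det(\mathrm{Id}+gK_\Lambda)}.$$
So the principal minors of $K^g_A$ are rational functions of $g$ and of the principal minors of $K_\Lambda$. By Lemma 6, $D$ annihilates them. The chain rule now gives
$$\frac{\partial Q}{\partial w}(tK^g_A)\cdot D\big[w(tK^g_A)\big]=0.$$
The first factor is a nonzero rational function of $(t,g)$, so the second vanishes identically. Put $t=1$ and $g=0$. $\square$

**Proof of Theorem 3.** A closed path decomposes into cycles. Hence Lemma 7 gives
$$D\big[k(n_1)\cdots k(n_j)\big]=0\qquad\text{whenever }n_1+\dots+n_j=0.\tag{5.3}$$
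Put $\psi=M/k$ on the set where $k\neq0$. By (5.3), $\sum\psi(n_i)=0$ whenever the $n_i$ belong to this set and add up to zero. We claim that for some $c\in\mathbb C$,
$$M(x)=c\,x\,k(x),\qquad x\in E.\tag{5.4}$$

Let $E=\mathbb R$. Near the origin $k\ne0$, and $\psi$ is continuous and additive there. So $\psi(x)=cx$ for small $x$. For general $x$, apply (5.3) to one step $x$ followed by $N$ steps $-x/N$, with $N$ large. This gives (5.4).

Let $E=\mathbb Z$. The support of $k$ contains both a positive and a negative integer, since otherwise $M(0)=\rho-\rho^2>0$. It therefore generates a subgroup of $\mathbb Z$ as a semigroup. The function $\psi$ extends additively to this subgroup, so $\psi(x)=cx$. For $x$ in the subgroup, apply (5.3) to the step $x$ followed by steps in the support. Outside the subgroup both sides of (5.4) vanish. The claim is proved.

Let $\kappa(\lambda)=\int k(x)e^{i\lambda x}dx$, which lies in $L^2$. By (5.4), $\kappa-\kappa^2=-ic\kappa'$ in the sense of distributions. Suppose $c\neq0$. Then $\kappa$ is a $C^1$ solution of this equation. The constant solutions $0$ and $1$ are excluded by our assumptions, so
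$$\frac\kappa{1-\kappa}=C_0e^{i\lambda/c},\qquad C_0\ne0.$$
If $E=\mathbb R$, then $|\kappa|$ is bounded below on a half-line, contrary to $\kappa\in L^2$. If $E=\mathbb Z$, periodicity forces $1/c$ to be an integer, and $|C_0|\neq1$ because $\kappa$ is finite. The mean of $\kappa$ is then $0$ or $1$, contrary to $0<\rho<1$. Thus $c=0$, and $\kappa$ is the indicator of a set $B$.

It remains to prove (1.7) in this case. As in [So, §3],
$$\operatorname{Var}\#_L=\frac1{2\pi}\int\frac{|B\,\triangle\,(B+\lambda)|}{4\pi}\,\big|\widehat\chi_{(0,L]}(\lambda)\big|^2d\lambda.$$
The indicator of $B$ is a nonconstant integrable function on the circle or the line, so its total variation is at least $2$. Testing its difference quotients against smooth functions, we get
$$\liminf_{\lambda\to0}\frac{|B\,\triangle\,(B+\lambda)|}{|\lambda|}\ge2.$$
Therefore for every $\epsilon>0$ there is $\delta>0$ such that
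$$\operatorname{Var}\#_L\ge\frac{2(1-\epsilon)}{\pi^2}\int_0^\delta\frac{\sin^2(L\lambda/2)}\lambda\,d\lambda=\frac{1-\epsilon}{\pi^2}\log L+O(1).$$
This proves (1.7) and completes the proof of Theorem 3. $\square$

## References

[AGL] M. Aizenman, S. Goldstein, J. L. Lebowitz, Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems, *J. Stat. Phys.* **103** (2001), 601–618.

[Bo] A. Borodin, Biorthogonal ensembles, *Nuclear Phys. B* **536** (1998), 704–732.

[CL] O. Costin, J. L. Lebowitz, Gaussian fluctuation in random matrices, *Phys. Rev. Lett.* **75** (1995), 69–72.

[Fr] C. Fraser, Cyclic symmetry loci in Grassmannians, preprint, 2020.

[GK] F. R. Gantmacher, M. G. Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, AMS Chelsea, 2002.

[HKPV] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág, Determinantal processes and independence, *Probab. Surv.* **3** (2006), 206–229.

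[HL] H. J. Hilhorst, J. M. J. van Leeuwen, Nonuniversal and anomalous surface critical behavior in an inhomogeneous semi-infinite Ising model, *Phys. Rev. Lett.* **47** (1981), 1188–1191.

[Jo] K. Johansson, Determinantal processes with number variance saturation, *Commun. Math. Phys.* **252** (2004), 111–148; arXiv:math/0404133.

[Ka] S. N. Karp, Moment curves and cyclic symmetry for positive Grassmannians, *Bull. Lond. Math. Soc.* **51** (2019), 900–916.

[LS] S. Lin, B. Sturmfels, Polynomial relations among principal minors of a $4\times4$-matrix, *J. Algebra* **322** (2009), 4121–4131; arXiv:0812.0601 (numbering as in the arXiv version).

[Sc] I. Schur, Über Potenzreihen, die im Innern des Einheitskreises beschränkt sind, *J. Reine Angew. Math.* **147** (1917), 205–232.

[So] A. Soshnikov, Determinantal random point fields, *Russian Math. Surveys* **55** (2000), 923–975; arXiv:math/0002099.
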